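\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent\textbf{Proof: }}{\hfill\rule{6pt}{6pt}\par}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bq}{\bm{q}}
\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Sharp Stepsize Limit of a Primal--Dual Algorithm for Distributed Nonconvex Optimization over Time-Varying Balanced Digraphs}
\author{Claude}
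\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how large the stepsize $\eta$ of the distributed primal--dual algorithm of Yi, Zhang, Yang, Chai, and Johansson can be when the local costs are $L_f$-smooth and nonconvex and the network is directed and time-varying. The mixing matrices are doubly stochastic, and each contracts disagreement by a factor $1-\gamma$, deterministically or in mean square. Let $\tau=(\sqrt5-1)/2$. If $\eta L_f>\tau\gamma(1+3\gamma)$, then for every choice of the other two parameters we construct a fixed digraph and quadratic costs with a strongly convex average on which the algorithm diverges. If $\eta L_f<\tau\gamma/(1+3\gamma)$, then explicit parameters give convergence on every such network. The rate is $\mathcal{O}(1/T)$ to stationarity when the global cost is bounded below, and linear when it satisfies the Polyak--{\L}ojasiewicz condition, whose constant need not be known. The stepsize limit is thus $(\tau+o(1))\gamma/L_f$ as $\gamma\to0$. The zeroth-order version has the same limit when its exploration parameters decay geometrically. On the same class of networks, the gradient tracking algorithm DIGing communicates twice as much and requires $\eta L_f=\mathcal{O}(\gamma^{3/2})$, even with lazy weights.
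\end{abstract}

\section{Introduction}
Distributed algorithms with constant stepsizes can minimize an average of private cost functions exactly. Two standard mechanisms are primal--dual correction, as in EXTRA \cite{extra}, and gradient tracking, as in DIGing \cite{diging,quli}. The first sends one vector per iteration and the second sends two. Yi et al.\ \cite{yi} showed that a three-parameter primal--dual algorithm converges linearly when the local costs are merely smooth and their average satisfies the Polyak--{\L}ojasiewicz (P--{\L}) condition \cite{karimi}. Their parameters do not depend on the P--{\L} constant. Their graph is fixed and undirected, and their stepsize is at most quadratic in its spectral gap. They name larger stepsizes and time-varying directed graphs as open directions.

For fixed symmetric weights, later studies refined or extended the nonconvex analysis \cite{suda,kls,upp}. For changing graphs, the continuous-time version of the algorithm converges over balanced digraphs if the local costs are strongly convex \cite{kia}. Under a similar assumption, discrete-time algorithms with one communicated vector were analyzed and designed through matrix inequalities in \cite{svl}. A continuous-time primal--dual analysis with nonconvex local costs is given in \cite{lal}. For nonconvex problems over time-varying networks, \cite{hy} attains the optimal complexity up to logarithmic factors by gradient tracking with several communication rounds per gradient.

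Less is known about where such algorithms stop working. The optimal stepsize of EXTRA for convex costs and a fixed undirected graph was found in \cite{liyan}. Exact worst-case rates of gradient tracking appear in \cite{tcx}, and sharp gains for distributed gradient descent with a special family of nonconvex costs on bipartite graphs appear in \cite{comp}. The oracle lower bounds of \cite{bai,kovalev,hy} apply to large classes of algorithms, but do not identify the parameters for which a given algorithm is stable. TABLE~\ref{tab} lists the closest convergence results.

\begin{table*}[ht]
\caption{Closest convergence results. Only the last row combines nonconvex costs and a changing digraph with one communicated vector per iteration.}
\label{tab}
\centering\scriptsize
\begin{tabular}{c|c|c|c}
\hline
Reference&Local costs&Network&Communication\\
\hline
\cite{kia}&Strongly convex&Time-varying, balanced&One vector, continuous time\\
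\cite{diging}&Strongly convex&Time-varying&Two vectors\\
\cite{svl}&Strongly convex&Time-varying, balanced&One vector\\
\cite{suda}&Nonconvex&Fixed, undirected&One or two vectors\\
\cite{hy}&Nonconvex&Time-varying&Two vectors, several rounds\\
\cite{yi}&Nonconvex&Fixed, undirected&One vector\\
This paper&Nonconvex&Time-varying or random, balanced&One vector\\
\hline
\end{tabular}
\end{table*}

We treat both open directions of \cite{yi} together. Let $\alpha$ and $\beta$ be the proportional and integral gains of the algorithm, and let $\gamma$ be the spectral gap of the doubly stochastic mixing matrices. Our main finding is that, up to coefficients that tend to one as $\gamma\to0$, the algorithm converges for all smooth costs with a P--{\L} average and all such networks if and only if
\begin{align}\label{eq:region}
L_f<\beta\sqrt\gamma,\qquad L_f+\frac{\beta^2}{\alpha}<\alpha\gamma,\qquad \eta\alpha\le1.
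\end{align}
Theorems~\ref{thm:sm} and \ref{thm:pl} give the precise sufficient conditions, and Theorem~\ref{thm:low} gives the necessary ones. With $s=L_f/(\alpha\gamma)$, the first two inequalities force $s^2+s<1$. This is the origin of the constant $\tau=(\sqrt5-1)/2$ in the stepsize limit (Corollary~\ref{cor}). The counterexamples use fixed graphs and scalar quadratics. Hence neither switching nor nonquadratic costs lower the limit to leading order. We also show that DIGing cannot use a stepsize linear in $\gamma$ on this class of networks (Theorem~\ref{thm:gt}).

The convergence proof draws on known tools: the smooth interpolation inequality \cite{thg}, Zames--Falb multipliers \cite{zf} as used in optimization \cite{lrp}, and the treatment of a changing mixing matrix as a norm-bounded uncertainty \cite{svl}. What is new is an explicit multiplier that reaches the boundary set by the examples. The proof also has to handle local costs that are unbounded below. It does so by continuing a finite trajectory on a quadratic majorant of the costs.

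Section~\ref{sec:pre} collects preliminaries and Section~\ref{sec:prob} states the problem. Section~\ref{sec:fo} analyzes the first-order algorithm, Section~\ref{sec:low} gives the lower bounds, and Section~\ref{sec:zo} treats the zeroth-order algorithm. Section~\ref{sec:con} concludes. Proofs of the theorems are deferred to the appendix.

\noindent\textbf{Notations}: $\|\cdot\|$ is the Euclidean or spectral norm. We write $H={\bf 1}_n{\bf 1}_n^\top/n$ and $K=I_n-H$, and a bold matrix stands for its Kronecker product with $I_p$. For $\bx=(x_1,\dots,x_n)\in\R^{np}$, let $\bar x=\frac1n\sum_ix_i$, $\bar\bx=\bm H\bx$, and $\hat\bx=\bm K\bx$. The imaginary unit is $\ii$, and $z^*$ is the conjugate of a complex number $z$.

\section{Preliminaries}\label{sec:pre}
\subsection{Smooth Functions}
A function is $\ell_0$-smooth if its gradient is $\ell_0$-Lipschitz. A \emph{triple of $F$} is a triple $(x,\nabla F(x),F(x))$. For arbitrary triples $\mathsf p=(x,g,\phi)$ and $\mathsf p'=(x',g',\phi')$, define
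\begin{align*}
\Delta(\mathsf p,\mathsf p')=\phi-\phi'+\frac12\ip{g+g'}{x'-x}+\frac{\ell_0}{4}\|x'-x\|^2-\frac{\|g'-g\|^2}{4\ell_0}.
\end{align*}
\begin{lemma}[\cite{thg}]\label{lem:int}
If $F$ is $\ell_0$-smooth, then $\Delta(\mathsf p,\mathsf p')\ge0$ for all triples $\mathsf p,\mathsf p'$ of $F$.
\end{lemma}
Indeed, $\Delta$ is the minimum over $y$ of the difference between the upper bound $\phi+\ip{g}{y-x}+\frac{\ell_0}{2}\|y-x\|^2$ and the lower bound $\phi'+\ip{g'}{y-x'}-\frac{\ell_0}{2}\|y-x'\|^2$ on $F(y)$.

\subsection{Gradient Estimator}
For $\delta>0$, let $\hat\nabla f(x,\delta)$ have entries $(f(x+\delta{\bf e}_l)-f(x))/\delta$, where ${\bf e}_1,\dots,{\bf e}_p$ are the coordinate vectors.
\begin{lemma}[{\cite[Lemma 3]{yi}}]\label{lem:est}
If $f$ is $L_f$-smooth on $\R^p$, then $\|\hat\nabla f(x,\delta)-\nabla f(x)\|\le\sqrt pL_f\delta/2$.
\end{lemma}

\section{Problem Formulation and Assumptions}\label{sec:prob}
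There are $n$ agents. Agent $i$ knows $f_i:\R^p\to\R$, and the goal is to minimize $f=\frac1n\sum_if_i$. Write $\tilde f(\bx)=\sum_if_i(x_i)$ and $f^*=\inf f$. At iteration $k$ the agents communicate over a weighted digraph with mixing matrix $W_k$ and Laplacian $L_k=I_n-W_k$.

\begin{assumption}\label{a:graph}
The matrices $W_k$ are doubly stochastic and possibly random. For some $\gamma\in(0,1]$ and all $k$,
\begin{align*}
\E[W_k^\top W_k-H\mid W_0,\dots,W_{k-1}]\preceq(1-\gamma)^2K.
\end{align*}
\end{assumption}
\begin{assumption}\label{a:low}
$f^*>-\infty$.
\end{assumption}
\begin{assumption}\label{a:sm}
Every $f_i$ is $L_f$-smooth.
\end{assumption}
\begin{assumption}\label{a:pl}
For some $\nu\in(0,L_f]$, we have $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$ for all $x$.
\end{assumption}

\begin{remark}\label{rem:ass}
For deterministic matrices, Assumption~\ref{a:graph} says that $\|W_k-H\|\le1-\gamma$, and all expectations below can be dropped. The random version, as in \cite{unified}, includes pairwise gossip. A fixed connected undirected graph with Laplacian $L$ is covered by $W_k=I_n-L/\rho$ and $\gamma=\rho_2/\rho$, where $\rho_2$ and $\rho$ are the smallest positive and the largest eigenvalue of $L$. Deterministic sequences that are only jointly connected are not covered.
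\end{remark}

\section{Distributed First-Order Primal--Dual Algorithm}\label{sec:fo}
\subsection{Algorithm Description}
We run Algorithm~1 of \cite{yi} with the current Laplacian in place of the fixed one:
\begin{subequations}\label{eq:alg}
\begin{align}
\bx_{k+1}&=\bx_k-\eta\big(\alpha\bm L_k\bx_k+\beta\bv_k+\nabla\tilde f(\bx_k)\big),\\
\bv_{k+1}&=\bv_k+\eta\beta\bm L_k\bx_k .
\end{align}
\end{subequations}
Here $\alpha,\beta,\eta>0$, the point $\bx_0$ is arbitrary, and $\sum_iv_{i,0}=0$. Each agent transmits only $x_{i,k}$. The columns of $L_k$ sum to zero, so $\sum_iv_{i,k}=0$ for all $k$.

\subsection{Convergence Analysis}
We measure progress by
\begin{align*}
R_k=\frac1n\big(L_f^2\|\hat\bx_k\|^2+\|\beta\bv_k+\nabla\tilde f(\bar\bx_k)\|^2\big)
\ge\frac{L_f^2}{n}\|\hat\bx_k\|^2+\|\nabla f(\bar x_k)\|^2 .
\end{align*}
The first result does not use the P--{\L} condition.

\begin{theorem}\label{thm:sm}
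Let Assumptions~\ref{a:graph}--\ref{a:sm} hold. Suppose that $\eta\alpha\le1$ and that, for some $\epsilon\in(0,1)$,
\begin{align}\label{eq:suff}
\epsilon\alpha\gamma\le L_f\le(1-\epsilon)\min\Big\{\beta\sqrt\gamma,\ \alpha\gamma-(1+3\gamma)\frac{\beta^2}{\alpha}\Big\}.
\end{align}
Then there is $C\ge1$, depending only on $\epsilon$, such that \eqref{eq:alg} satisfies
\begin{align}\label{eq:sm}
\sum_{k=0}^\infty\E R_k\le\frac C\eta\Big(f(\bar x_0)-f^*+\frac{R_0}{L_f}\Big).
\end{align}
\end{theorem}
\begin{pf}See Appendix~\ref{app:sm}.\end{pf}

The number $\epsilon$ only records a margin. Condition \eqref{eq:suff} holds for some $\epsilon$ whenever $L_f$ is strictly below the minimum in it. With Assumption~\ref{a:pl}, the same parameters give a linear rate.

\begin{theorem}\label{thm:pl}
In the setting of Theorem~\ref{thm:sm}, let Assumption~\ref{a:pl} hold as well. Then, for all $k\ge0$,
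\begin{align*}
\E\Big[\frac{L_f^2}{n}\|\hat\bx_k\|^2+2\nu(f(\bar x_k)-f^*)\Big]\le\E R_k\le\frac{2C}{\eta\nu}\Big(1-\frac{\eta\nu}{2C}\Big)^kR_0 .
\end{align*}
\end{theorem}
\begin{pf}See Appendix~\ref{app:pl}.\end{pf}

\begin{remark}\label{rem:tune}
The choice $\alpha=8L_f/\gamma$, $\beta=2L_f/\sqrt\gamma$, $\eta=1/\alpha$ satisfies \eqref{eq:suff} with $\epsilon=1/8$. It does not involve $\nu$, $n$, or $p$, and it makes $C$ an absolute constant. Then
\begin{align*}
\frac1T\sum_{k<T}\E R_k=\mathcal O\Big(\frac{L_f(f(\bar x_0)-f^*)+R_0}{\gamma T}\Big),
\end{align*}
and the linear rate is $1-\Omega(\gamma\nu/L_f)$. The factor $1/\gamma$ is the one that appears in the oracle lower bounds for time-varying networks \cite{kovalev,hy}. For comparison, Theorem~1 of \cite{yi} requires $\eta<\rho_2/(2\alpha\rho^2)$ and $\alpha>\sqrt6L_f/\rho_2$. In the notation of Remark~\ref{rem:ass}, this gives $\eta L_f<\gamma^2/(2\sqrt6)$.
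\end{remark}

\section{Lower Bounds}\label{sec:low}
\subsection{The Primal--Dual Algorithm}
The next result covers all positive parameters.

\begin{theorem}\label{thm:low}
Let $\gamma\in(0,1]$ and $L_f,\alpha,\beta,\eta>0$. Suppose that one of the following inequalities fails:
\begin{subequations}\label{eq:nec}
\begin{align}
L_f&\le\beta\sqrt\gamma,\label{eq:nec1}\\
L_f&\le\alpha\gamma-\max\Big\{\eta\beta^2,\ (1-2\sqrt\gamma)\frac{\beta^2}{\alpha}\Big\},\label{eq:nec2}\\
\eta\alpha&\le(1-\gamma/2)^{-2}.\label{eq:nec3}
\end{align}
\end{subequations}
Then there exist $n$, a fixed doubly stochastic $W$ with $\|W-H\|\le1-\gamma$, $L_f$-smooth quadratic costs on $\R$ with a strongly convex average, and a point $\bx_0$, such that \eqref{eq:alg} with $\bv_0=0$ satisfies $\limsup_k\|\bx_k\|^{1/k}>1$.
\end{theorem}
\begin{pf}See Appendix~\ref{app:low}.\end{pf}

Call $\eta$ \emph{admissible} if some $\alpha,\beta>0$ give $\E R_k\to0$ for all $n$, $p$, initial points, networks, and costs that satisfy Assumptions~\ref{a:graph}--\ref{a:pl} with the given $\gamma$ and $L_f$ and with any $\nu$.

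\begin{corollary}\label{cor}
Let $\tau=(\sqrt5-1)/2$. Every $\eta$ with $\eta L_f<\tau\gamma/(1+3\gamma)$ is admissible, and every admissible $\eta$ satisfies $\eta L_f\le\tau\gamma(1+3\gamma)$.
\end{corollary}
\begin{pf}
Take $\alpha=1/\eta$ and $\beta=\tau\sqrt\gamma/((1+3\gamma)\eta)$. Since $1-\tau^2=\tau$, the minimum in \eqref{eq:suff} equals $\tau\gamma/((1+3\gamma)\eta)$. This proves the first claim.

For the second, let $s=\eta L_f/\gamma$. By \eqref{eq:nec1} and \eqref{eq:nec2}, we have $s^2\le\eta^2\beta^2/\gamma\le\eta\alpha-s$. By \eqref{eq:nec3} and convexity in $\gamma$, we have $\eta\alpha\le1+3\gamma$. Hence $s^2+s\le1+3\gamma$, and so $s\le\tau(1+3\gamma)$.
\end{pf}

\begin{remark}
Conditions \eqref{eq:suff} and \eqref{eq:nec} both reduce to \eqref{eq:region} as $\gamma\to0$. If every cost is $\nu x^2/2$, then $\bar x_k=(1-\eta\nu)^k\bar x_0$. So for small $\gamma$, no parameters that converge on the whole class improve the order of the rate in Remark~\ref{rem:tune}. The customary tuning of EXTRA corresponds to $\eta\beta^2=\alpha/2$. By \eqref{eq:nec2}, it fails on some digraph for every stepsize once $\gamma\le1/2$. The freedom to choose $\alpha$ and $\beta$ separately is therefore essential.
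\end{remark}

\begin{remark}
The limit is a worst case over all balanced digraphs with gap $\gamma$, and the number of agents in the examples depends on the parameters. We do not claim sharpness for a particular graph, or for undirected graphs only.
\end{remark}

\subsection{Comparison with Gradient Tracking}
For $a\in(0,1]$, let $W^a=(1-a)I_n+aW$. DIGing \cite{diging} with these lazy weights is
\begin{align}\label{eq:gt}
\bx_{k+1}=\bm W^a\bx_k-\eta\bm y_k,\qquad
\bm y_{k+1}=\bm W^a\bm y_k+\nabla\tilde f(\bx_{k+1})-\nabla\tilde f(\bx_k),
\end{align}
with $\bm y_0=\nabla\tilde f(\bx_0)$.

\begin{theorem}\label{thm:gt}
Let $\gamma\le1/16$, $a\in(0,1]$, and $\eta L_f\ge16a\gamma^{3/2}$. Then there exist a fixed doubly stochastic $W$ with $\|W-H\|\le1-\gamma$ and identical, strongly convex, $L_f$-smooth quadratic costs on $\R$ for which \eqref{eq:gt} diverges from some $\bx_0$.
\end{theorem}
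\begin{pf}See Appendix~\ref{app:gt}.\end{pf}

\begin{remark}
On identical costs $\nu x^2/2$, DIGing also has $\bar x_k=(1-\eta\nu)^k\bar x_0$. Its worst-case rate on this class of networks is thus at best $1-\mathcal O(\gamma^{3/2}\nu/L_f)$. For small $\gamma$, the primal--dual algorithm has a better rate by a factor of order at least $\gamma^{-1/2}$, with half the communication per iteration.
\end{remark}

\section{Distributed Zeroth-Order Primal--Dual Algorithm}\label{sec:zo}
Algorithm~2 of \cite{yi} is \eqref{eq:alg} with $\nabla f_i(x_{i,k})$ replaced by $\hat\nabla f_i(x_{i,k},\delta_{i,k})$. The numbers $\delta_{i,k}>0$ are fixed in advance, and we let $\delta_k=\max_i\delta_{i,k}$.

\begin{theorem}\label{thm:zo}
Under the hypotheses of Theorem~\ref{thm:sm}, the zeroth-order algorithm satisfies \eqref{eq:sm} with $CpL_f^2\sum_k\delta_k^2$ added to the right-hand side. If Assumption~\ref{a:pl} also holds and $\delta_k^2\le\hat\epsilon^k$ for some $\hat\epsilon\in(0,1)$, then $\E R_k=\mathcal O(\varrho^k)$ for every $\varrho>\max\{1-\eta\nu/(2C),\hat\epsilon\}$.
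\end{theorem}
\begin{pf}See Appendices~\ref{app:sm} and \ref{app:pl}.\end{pf}

\begin{remark}
On a quadratic, the error of the estimator does not depend on $x$. The difference of two zeroth-order trajectories therefore follows the first-order recursion. In the examples of Theorem~\ref{thm:low}, at least one of the trajectories from $\bx_0$ and from $0$ diverges. So Corollary~\ref{cor} also holds for the zeroth-order algorithm with geometrically decaying $\delta_k$.
\end{remark}

\section{Conclusions}\label{sec:con}
Over doubly stochastic time-varying networks with gap $\gamma$, the primal--dual algorithm of \cite{yi} tolerates the stepsize $(\tau+o(1))\gamma/L_f$ as $\gamma\to0$, and no more. The exact limit for a fixed $\gamma$ remains open. So do the limits for jointly connected sequences and for unbalanced digraphs.

\appendix
\subsection{Useful Lemmas}
\begin{lemma}\label{lem:maj}
Let $\mathsf p_1,\mathsf p_2,\dots$ be triples of an $\ell_0$-smooth function $F$, taking finitely many values. Let $c_j\ge0$ sum to one. Then there is a quadratic $Q\ge F$ with Hessian $\ell_0I$ such that
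\begin{align}\label{eq:maj}
\Delta(\mathsf q,\mathsf p')=\sum_jc_j\Delta(\mathsf p_j,\mathsf p')
\end{align}
for every triple $\mathsf q$ of $Q$ and every triple $\mathsf p'$. Moreover, $\Delta(\mathsf q,\mathsf q')=0$ for all triples $\mathsf q,\mathsf q'$ of $Q$.
\end{lemma}
\begin{pf}
Put $y(\mathsf p)=\ell_0x-g$ and $\psi(\mathsf p)=\phi-\frac12\ip gx+\frac{\ell_0}{4}\|x\|^2-\frac{\|g\|^2}{4\ell_0}$. Expansion shows that $\Delta(\mathsf p,\mathsf p')$ equals $\psi(\mathsf p)-\ip{y(\mathsf p)}{\ell_0x'+g'}/(2\ell_0)$ plus a function of $\mathsf p'$ alone. Let $\tilde y=\sum_jc_jy(\mathsf p_j)$, $\tilde\psi=\sum_jc_j\psi(\mathsf p_j)$, and
\begin{align*}
Q(x)=\frac{\ell_0}{2}\|x\|^2-\ip{\tilde y}{x}+\frac{\|\tilde y\|^2}{4\ell_0}+\tilde\psi .
\end{align*}
Every triple $\mathsf q$ of $Q$ has $y(\mathsf q)=\tilde y$ and $\psi(\mathsf q)=\tilde\psi$. This proves \eqref{eq:maj}, and also gives $\Delta(\mathsf q,\mathsf q')=\Delta(\mathsf q',\mathsf q')=0$. Finally, take the triples of $Q$ and $F$ at the same point $x$. Lemma~\ref{lem:int} and \eqref{eq:maj} give $Q(x)-F(x)\ge\|\nabla Q(x)-\nabla F(x)\|^2/(4\ell_0)\ge0$.
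\end{pf}

The next lemma constructs the multiplier. Given weights $\pi_j,\pi_j'\ge0$ for $j\ge1$, a number $b>0$, and $z=e^{\ii\theta}$ with $0<|\theta|<\pi$, define real numbers $P,S$ and a complex number $\Phi$ by
\begin{align*}
P+\ii S=\sum_j\big(\pi_j(1-z^{-j})+\pi'_j(1-z^j)\big),\qquad \Phi=\frac{z-1}{z-1+b}.
\end{align*}

\begin{lemma}\label{lem:mult}
Let $\bar\gamma\in(0,1]$ and $b,\ell>0$ satisfy
\begin{align}\label{eq:hyp}
\ell^2\le b\bar\gamma,\qquad\ell+(1+3\bar\gamma)b\le\bar\gamma .
\end{align}
Put $c_0=4\max\{1,\ell/b\}$. There are weights, with $\pi_j=\pi_1r^{j-1}$ for some $\pi_1>0$ and $r\in[0,1)$, such that:
\begin{enumerate}
\item[(a)] $\sum_jj(\pi_j-\pi'_j)=1/b$, \ $\sum_jj(\pi_j+\pi'_j)\le2/b$, \ $\sum_j(\pi_j+\pi'_j)\le c_0$, and $|\Phi|^2\le c_0P$.
\item[(b)] For all $X,G\in\mathbb C$,
\begin{align}\label{eq:freq}
S\im(GX^*)+\frac{P}{2\ell}(\ell^2|X|^2-|G|^2)\le\bar\gamma|X|^2+\re\big[z^*\Phi(G-bX)X^*\big].
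\end{align}
\item[(c)] The left-hand side of \eqref{eq:freq} is nonpositive when $G=-(z-1)X$.
\end{enumerate}
\end{lemma}
\begin{pf}
(i) \emph{Normalization.} From \eqref{eq:hyp}, $b\le1/4$ and $\ell<1$. Set
\begin{align*}
\kappa=\frac{2}{2-b}\le\frac87,\quad\lambda=\frac{\ell}{\kappa b},\quad\Gamma=\frac{\bar\gamma}{\kappa\ell},\quad c=\frac{b(1+\kappa b)}{\ell}=\frac{1+b/2}{\lambda}.
\end{align*}
The first inequality in \eqref{eq:hyp} says that $\Gamma\ge\lambda$. The second, together with $\kappa b\le2\bar\gamma$, gives
$\bar\gamma/\kappa=\bar\gamma-\bar\gamma b/2\ge\ell+b(1+\kappa b)$. Thus
\begin{align}\label{eq:Gam}
\Gamma\ge1+c,\qquad\Gamma\ge\max\{\lambda,1+1/\lambda\}>8/5 .
\end{align}
By conjugation we may take $\theta\in(0,\pi)$. Let
\begin{align*}
\omega=2\tan\frac\theta2,\quad t=\frac{\omega}{\kappa b},\quad U=t^2,\quad\xi=\frac{U}{1+U},\quad\zeta=\frac{t}{1+U}.
\end{align*}
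Since $z=(2+\ii\omega)/(2-\ii\omega)$, we have $\Phi=\kappa(\xi+\ii\zeta)$ and $|\Phi|^2=\kappa^2\xi$. Since $0<\sin\theta\le\omega$,
\begin{align*}
\re(z^*\Phi)&=\kappa(\xi\cos\theta+\zeta\sin\theta)\le\kappa(1+\kappa b)\xi,\\
\im(z^*\Phi)&=\kappa(\zeta\cos\theta-\xi\sin\theta)\le\kappa\zeta .
\end{align*}
We will choose $P+\ii S=\kappa M$, where $M=P_0+\ii S_0$ with $P_0>0$ and $S_0\ge0$.

For $X=0$, inequality \eqref{eq:freq} is clear. Otherwise scale to $X=1$. The minimum over $G$ of its right-hand side minus its left-hand side is
\begin{align*}
\bar\gamma-b\re(z^*\Phi)-\frac{\ell P}{2}-\frac{\ell}{2P}\big(|\Phi|^2+2S\im(z^*\Phi)+S^2\big).
\end{align*}
Hence (b) follows from
\begin{align}\label{eq:b}
|M|^2+\xi+2\zeta S_0\le2(\Gamma-c\xi)P_0 .
\end{align}
Claim (c) says that $2\ell S\sin\theta+P(|z-1|^2-\ell^2)\ge0$. As $\sin\theta=\omega/(1+\omega^2/4)$ and $|z-1|^2=\omega^2/(1+\omega^2/4)$, this is equivalent to
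\begin{align}\label{eq:c}
2\lambda tS_0/P_0+(1-\ell^2/4)U\ge\lambda^2 .
\end{align}

For $\omega_0\in(0,2]$, let $r_0=(2-\omega_0)/(2+\omega_0)$ and $k_j(\omega_0)=\frac12(1-r_0^2)r_0^{j-1}\ge0$, with $0^0=1$. Summing geometric series gives
\begin{align}\label{eq:ker}
\sum_jk_j(\omega_0)(1-z^{-j})=\frac{\ii\omega}{\omega_0+\ii\omega},\quad\sum_jk_j(\omega_0)\le1,\quad\sum_jjk_j(\omega_0)=\frac1{\omega_0}.
\end{align}

(ii) \emph{The case $\lambda\le17/10$.} Let $\lambda_0=\max\{\lambda,8/5\}$, so that $\lambda_0\le\Gamma$. Let $d=2/\lambda_0-1\in[3/17,1/4]$. Define $t_2>0$ by $t_2(1+t_2)=d$, and put $t_1=1+t_2$. Then $1/7\le t_2\le1/4$. Since $\kappa b\le2/7$, both $\kappa b/t_1$ and $\kappa b/t_2$ lie in $(0,2]$. Take
\begin{align*}
\pi_j=\frac{\kappa t_1}{t_1+t_2}k_j\Big(\frac{\kappa b}{t_1}\Big),\qquad
\pi'_j=\frac{\kappa t_2}{t_1+t_2}k_j\Big(\frac{\kappa b}{t_2}\Big).
\end{align*}
By \eqref{eq:ker} and partial fractions,
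\begin{align*}
M=1-\frac{1}{(1+\ii tt_1)(1-\ii tt_2)}=1-\frac1{1+dU+\ii t}.
\end{align*}
With $D=1+(1+2d)U+d^2U^2$, this gives
\begin{align*}
P_0=\frac{U(1+d+d^2U)}{D},\qquad S_0=\frac tD,\qquad|M|^2=\frac{U(1+d^2U)}{D}.
\end{align*}
In particular $P_0\ge\xi/2$. Claim (a) follows from this and \eqref{eq:ker}.

By \eqref{eq:Gam}, $\Gamma-c\xi\ge\lambda_0(1-\xi)+\xi$. So for \eqref{eq:b} it suffices that
\begin{align*}
|M|^2+\xi+2\zeta S_0-2\xi P_0\le2\lambda_0(1-\xi)P_0 .
\end{align*}
After multiplication by $(1+U)D/U$, the left-hand side becomes
\begin{align*}
(1+d^2U)(1+U)+D+2-2U(1+d+d^2U)=4+d^2U,
\end{align*}
and the right-hand side becomes $2\lambda_0(1+d+d^2U)=4+2\lambda_0d^2U$. This proves \eqref{eq:b}. Next,
\begin{align*}
tS_0/P_0=(1+d+d^2U)^{-1}\ge\lambda_0/2-d^2U .
\end{align*}
Since $\lambda_0\ge\lambda$ and $2\lambda d^2<3/4<1-\ell^2/4$, inequality \eqref{eq:c} follows.

(iii) \emph{The case $\lambda>17/10$.} Let $m=\lambda/2$, so that $\kappa bm=\ell/2$. Take $\pi_j=\kappa m\,k_j(\ell/2)$ and $\pi'_j=0$. Then $M=\ii tm/(m+\ii t)$, and
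\begin{align*}
P_0=\frac{mU}{m^2+U}\ge\min\{m,1/m\}\,\xi,\qquad tS_0=mP_0,\qquad|M|^2=mP_0 .
\end{align*}
Claim (a) and \eqref{eq:c} follow at once. Inequality \eqref{eq:b} becomes
\begin{align*}
m+3m(1-\xi)+\xi/m\le2\Gamma-2c\xi .
\end{align*}
It is affine in $\xi\in[0,1]$. At $\xi=0$ it holds because $2\Gamma\ge4m$. At $\xi=1$ it holds because $2c\le9/(8m)$ and $3m^2>17/8$.
\end{pf}

\subsection{Proof of Theorem~\ref{thm:sm}}\label{app:sm}
We treat both algorithms together, with $\delta_k=0$ for the first-order one.

\begin{lemma}\label{lem:tail}
Under the hypotheses of Theorem~\ref{thm:sm}, there is $C\ge1$, depending only on $\epsilon$, such that for all $k\ge0$,
\begin{align}\label{eq:tail}
\sum_{j\ge k}\E R_j\le\frac C\eta\E\Big[f(\bar x_k)-f^*+\frac{R_k}{L_f}\Big]+CpL_f^2\sum_{j\ge k}\delta_j^2 .
\end{align}
\end{lemma}
The case $k=0$ gives Theorem~\ref{thm:sm} and the first claim of Theorem~\ref{thm:zo}.

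\begin{pf}
It suffices to treat $k=0$, since we may condition on $W_0,\dots,W_{k-1}$ and restart at time $k$. Within this proof, $C$ depends only on $\epsilon$ and may change from line to line.

(i) \emph{Rescaling.} Let
\begin{align*}
F=\eta\tilde f,\quad F^*=\eta nf^*,\quad\ell_0=\eta L_f,\quad\ell=\frac{\ell_0}{1-\epsilon},\quad\bar\gamma=\eta\alpha\gamma,\quad b=\frac{\eta\beta^2}{\alpha}.
\end{align*}
The function $F$ is $\ell_0$-smooth, and $F\ge F^*$ on the range of $\bm H$. Condition \eqref{eq:suff} and $\bar\gamma\le\gamma$ give \eqref{eq:hyp}. They also give $\epsilon\bar\gamma\le\ell_0\le\ell\le\bar\gamma$ and $\epsilon^2\bar\gamma\le b\le\bar\gamma$. Hence $\ell_0,\ell,b,\bar\gamma$ agree up to factors that depend only on $\epsilon$. Fix the weights of Lemma~\ref{lem:mult}.

Put $\bw_k=\eta\beta\bv_k$, $\bmm_k=\eta\alpha\bm L_k\bx_k$, and $\bg_k=\nabla F(\bx_k)$. Let $\bn_k$ be $\eta$ times the error of the gradient estimator, so that $\|\bn_k\|^2\le np\ell_0^2\delta_k^2/4$ by Lemma~\ref{lem:est}. With $\bg'_k=\bg_k+\bn_k$, the algorithm is
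\begin{align}\label{eq:lin}
\bq_k=\bw_k+\bg'_k,\qquad\bx_{k+1}=\bx_k-\bmm_k-\bq_k,\qquad\bw_{k+1}=\bw_k+b\bmm_k,
\end{align}
and $\bm H\bmm_k=\bm H\bw_k=0$. We have $\hat\bx_k-\bmm_k=(1-\eta\alpha)\hat\bx_k+\eta\alpha\bm W_k\hat\bx_k$ and $\eta\alpha\le1$. So Assumption~\ref{a:graph} and Minkowski's inequality give
\begin{align}\label{eq:con}
\E\|\hat\bx_k-\bmm_k\|^2\le(1-\bar\gamma)^2\E\|\hat\bx_k\|^2 .
\end{align}

(ii) \emph{Extension to all integer times.} Fix $T\ge0$. Keep steps $0,\dots,T$ of the algorithm, and put $\phi_k=F(\bx_k)$ for these steps. We extend the sequences so that \eqref{eq:lin} holds for all $k\in\mathbb Z$. Throughout, $\mathsf p_k=(\bx_k,\bg_k,\phi_k)$.

For $k<0$, let $\mathsf p_k$ be the triple of $F$ at $\bar\bx_0$. Let $\bw_k=\bw_0+b\hat\bx_0$ and $\bg'_k=-\bw_k$, so that $\bq_k=0$. Let $\bmm_{-1}=-\hat\bx_0$, and $\bmm_k=0$ for $k<-1$.

Let $Q$ be the quadratic of Lemma~\ref{lem:maj} for the triples $\mathsf p_{T+1-j}$ and the weights $(1-r)r^{j-1}$, $j\ge1$. For $k>T$, let $\mathsf p_k$ be the triple of $Q$ at $\bx_k$. Let $\bg'_k=\bg_k$ and $\bmm_k=\hat\bx_k$, and continue by \eqref{eq:lin}. This preserves \eqref{eq:con}.

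For $k>T$ the recursion is affine. On the range of $\bm H$ it has the factor $1-\ell_0\in(0,1)$. On the range of $\bm K$ its characteristic polynomial is $z^2-(1-\ell_0)z+b-\ell_0$. This polynomial is positive at $z=\pm1$ and its constant term is less than one, so its roots lie in the open unit disc. All sequences therefore converge geometrically, with $\hat\bx_k\to0$ and $\bq_k\to0$. The limit of $\phi_k$ is $Q(\bx_\infty)\ge F(\bx_\infty)\ge F^*$.

Consequently, all sums below converge absolutely. For fixed $T$ they are bounded uniformly over the realizations of the network, because $\|W_k\|\le1$.

(iii) \emph{Use of smoothness.} For sequences indexed by $\mathbb Z$, define
\begin{align*}
\|\bm y\|_\pi^2&=\sum_{k\in\mathbb Z}\sum_{j\ge1}(\pi_j+\pi'_j)\|\bm y_k-\bm y_{k-j}\|^2,\\
A(\bx,\bg)&=\frac12\sum_{k\in\mathbb Z}\sum_{j\ge1}(\pi_j-\pi'_j)\ip{\bg_k+\bg_{k-j}}{\bx_k-\bx_{k-j}},\\
J_s(\bx,\bg)&=A(\bx,\bg)+\frac s4\|\bx\|_\pi^2-\frac1{4s}\|\bg\|_\pi^2 .
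\end{align*}
We claim that, for every $k$,
\begin{align}\label{eq:pos}
\sum_j\pi_j\Delta(\mathsf p_{k-j},\mathsf p_k)+\sum_j\pi'_j\Delta(\mathsf p_k,\mathsf p_{k-j})\ge0 .
\end{align}
For $k\le T$ this is Lemma~\ref{lem:int}. Let $k>T$. Terms with $k-j>T$ vanish by Lemma~\ref{lem:maj}. The remaining terms of the second sum are nonnegative by \eqref{eq:maj} and Lemma~\ref{lem:int}. Because $\pi_j$ is geometric, the remaining terms of the first sum add up to a multiple of $\sum_{i\ge1}(1-r)r^{i-1}\Delta(\mathsf p_{T+1-i},\mathsf p_k)$. By \eqref{eq:maj}, this equals $\Delta(\mathsf p_k,\mathsf p_k)=0$. So \eqref{eq:pos} holds.

Sum \eqref{eq:pos} over $k$. We have $\sum_k(\phi_{k-j}-\phi_k)=j(F(\bar\bx_0)-Q(\bx_\infty))$, so Lemma~\ref{lem:mult}(a) yields
\begin{align}\label{eq:Jlow}
J_{\ell_0}(\bx,\bg)\ge-\frac{F(\bar\bx_0)-F^*}{b}.
\end{align}

(iv) \emph{Use of the dynamics.} Choose orthonormal bases of the ranges of $\bm H$ and $\bm K$, and consider one coordinate $x_k,g'_k,q_k$ of the sequences. For $z=e^{\ii\theta}\ne1$, let
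\begin{align*}
X=\frac{\sum_k(x_{k+1}-x_k)z^{-k}}{z-1},\qquad G=\frac{\sum_k(g'_{k+1}-g'_k)z^{-k}}{z-1}.
\end{align*}
Write $\int$ for $\frac1{2\pi}\int_{-\pi}^{\pi}d\theta$. From \eqref{eq:lin},
\begin{align*}
q_{k+1}=(1-b)q_k+(g'_{k+1}-g'_k)-b(x_{k+1}-x_k),
\end{align*}
so the Fourier transform of $q_k$ is $\Phi(G-bX)$. The transforms of $x_k-x_{k-j}$ and $g'_k-g'_{k-j}$ are $(1-z^{-j})X$ and $(1-z^{-j})G$. By Parseval's identity, the coordinate contributes $\int2P|X|^2$ to $\|\bx\|_\pi^2$ and $\int2P|G|^2$ to $\|\bg'\|_\pi^2$.

It contributes $\int S\im(GX^*)$ to $A(\bx,\bg')$. To see this, consider the two types of coordinates.
\begin{itemize}
\item In the range of $\bm H$, the sequence $g'_k=-(x_{k+1}-x_k)$ is summable, with transform $G=-(z-1)X$. Parseval's identity applies directly.
\item In the range of $\bm K$, the sequence $x_k$ is summable, with transform $X$. Parseval's identity applies after the summation by parts
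\begin{align*}
\sum_k(g'_k+g'_{k-j})(x_k-x_{k-j})=-\sum_k(g'_k-g'_{k-j})(x_k+x_{k-j}).
\end{align*}
\end{itemize}
In both cases, $\frac12\sum_k(g'_k+g'_{k-j})(x_k-x_{k-j})=\int\sin(j\theta)\im(GX^*)$.

Apply Lemma~\ref{lem:mult}(c) to coordinates of the first type and Lemma~\ref{lem:mult}(b) to those of the second. This gives
\begin{align*}
J_\ell(\bx,\bg')&\le\sum_k\big(\bar\gamma\|\hat\bx_{k+1}\|^2+\ip{\hat\bx_{k+1}}{\bq_k}\big)\\
&=\|\hat\bx_0\|^2+\sum_{k\ge0}\big(\ip{\hat\bx_{k+1}}{\hat\bx_k-\bmm_k}-(1-\bar\gamma)\|\hat\bx_k\|^2\big).
\end{align*}
By \eqref{eq:con} and the Cauchy--Schwarz inequality, the last sum has nonpositive expectation. Also,
\begin{align*}
J_{\ell_0}(\bx,\bg')=J_\ell(\bx,\bg')-\mathcal D,\qquad
\mathcal D=\frac\epsilon4\Big(\ell\|\bx\|_\pi^2+\frac{\|\bg'\|_\pi^2}{\ell_0}\Big).
\end{align*}
Therefore
\begin{align}\label{eq:Jup}
\E J_{\ell_0}(\bx,\bg')\le\|\hat\bx_0\|^2-\E\mathcal D .
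\end{align}

(v) \emph{Comparison of $\bg$ and $\bg'$.} Let $\be_k=\bg_k-\bg'_k$. It equals $\be_*=\nabla F(\bar\bx_0)+\bw_0+b\hat\bx_0$ for $k<0$. It equals $-\bn_k$ for $0\le k\le T$, and it vanishes for $k>T$. Put
\begin{align*}
N^2=\frac{\|\be_*\|^2}{\bar\gamma}+np\ell_0^2\sum_{k\ge0}\delta_k^2,
\end{align*}
which we may assume finite. By Lemma~\ref{lem:mult}(a), both $\|\be\|_\pi^2$ and $\sum_{k\ge0}\sum_j(\pi_j+\pi'_j)\|\be_k+\be_{k-j}\|^2$ are at most $CN^2$. Since $\bx_k-\bx_{k-j}=0$ for $k<0$, we get $|A(\bx,\be)|\le CN\|\bx\|_\pi$. Young's inequality then gives
\begin{align}\label{eq:cmp}
J_{\ell_0}(\bx,\bg)-J_{\ell_0}(\bx,\bg')\le|A(\bx,\be)|+\frac{\|\bg'\|_\pi\|\be\|_\pi}{2\ell_0}\le\frac{\mathcal D}{2}+\frac{CN^2}{\bar\gamma}.
\end{align}
Combining \eqref{eq:Jlow}, \eqref{eq:Jup}, and \eqref{eq:cmp}, we obtain
\begin{align*}
\bar\gamma\,\E\mathcal D\le C\big(F(\bar\bx_0)-F^*+\bar\gamma\|\hat\bx_0\|^2+N^2\big).
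\end{align*}

(vi) \emph{Conclusion.} Parseval's identity and $|\Phi|^2\le c_0P$ give
\begin{align*}
\sum_k\|\bq_k\|^2\le c_0\big(\|\bg'\|_\pi^2+b^2\|\bx\|_\pi^2\big)\le C\bar\gamma\mathcal D .
\end{align*}
Keep the terms with $0\le k\le T$ and let $T\to\infty$. For the actual trajectory, this shows that
\begin{align}\label{eq:q}
\sum_{k\ge0}\E\|\bq_k\|^2\le C\big(F(\bar\bx_0)-F^*+\bar\gamma\|\hat\bx_0\|^2+N^2\big).
\end{align}
From \eqref{eq:lin} and \eqref{eq:con}, $\E\|\hat\bx_{k+1}\|^2\le(1-\bar\gamma)\E\|\hat\bx_k\|^2+\E\|\bq_k\|^2/\bar\gamma$. Hence
\begin{align*}
\bar\gamma^2\sum_{k\ge0}\E\|\hat\bx_k\|^2\le\bar\gamma\|\hat\bx_0\|^2+\sum_{k\ge0}\E\|\bq_k\|^2 .
\end{align*}
Moreover, $\|\bw_k+\nabla F(\bar\bx_k)\|\le\|\bq_k\|+\|\bn_k\|+\ell_0\|\hat\bx_k\|$, and
\begin{align*}
\eta^2nR_k=\ell_0^2\|\hat\bx_k\|^2+\|\bw_k+\nabla F(\bar\bx_k)\|^2 .
\end{align*}
So $\eta^2n\sum_k\E R_k$ is also bounded by the right-hand side of \eqref{eq:q}, with a larger $C$. Finally,
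\begin{align*}
\bar\gamma\|\hat\bx_0\|^2+\|\be_*\|^2/\bar\gamma\le C\eta^2nR_0/\ell_0 .
\end{align*}
Dividing by $\eta^2n$ gives \eqref{eq:tail}.
\end{pf}

\subsection{Proofs of Theorems~\ref{thm:pl} and \ref{thm:zo}}\label{app:pl}
Assumption~\ref{a:pl} gives $2\nu(f(\bar x_k)-f^*)\le\|\nabla f(\bar x_k)\|^2$, which proves the first inequality of Theorem~\ref{thm:pl}. Let $V_k=\sum_{j\ge k}\E R_j$. Since $\nu\le L_f$, inequality \eqref{eq:tail} gives
\begin{align*}
V_k\le\frac{2C}{\eta\nu}\E R_k+CpL_f^2\sum_{j\ge k}\delta_j^2 .
\end{align*}
As $V_{k+1}=V_k-\E R_k$, it follows that
\begin{align*}
V_{k+1}\le\Big(1-\frac{\eta\nu}{2C}\Big)V_k+\frac{\eta\nu pL_f^2}{2}\sum_{j\ge k}\delta_j^2 .
\end{align*}
Iterate this and use $\E R_k\le V_k$. With $\delta_j=0$ we obtain Theorem~\ref{thm:pl}. With $\sum_{j\ge k}\delta_j^2\le\hat\epsilon^k/(1-\hat\epsilon)$ we obtain the second claim of Theorem~\ref{thm:zo}.

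\subsection{Proof of Theorem~\ref{thm:low}}\label{app:low}
Assume that no divergent example exists. We derive \eqref{eq:nec}. In this proof, $a=\eta\alpha$, $B=\eta^2\beta^2$, $\ell=\eta L_f$, $\sigma=1-\gamma$, and $\bw_k=\eta\beta\bv_k$.

We use two elementary facts. First, the orbit of a cyclic vector of a matrix grows at the rate of its spectral radius. Second, $\bw_k$ is a linear function of $\bx_k$ and $\bx_{k+1}$, so exponential growth of the state implies exponential growth of $\bx_k$.

(i) \emph{Two agents with opposite curvatures.} Suppose that $\ell^2>B\gamma$. Choose $h\in(\sqrt{B\gamma},\ell)$ and a small $\varsigma>0$. Let $n=2$, $W=\sigma I_2+\gamma H$, and $f_{1,2}(x)=(\varsigma\pm h)x^2/(2\eta)$. These costs are $L_f$-smooth and have a strongly convex average. Writing $\bx=(y+d,y-d)$ and $\bw=(w,-w)$, the algorithm becomes
\begin{align*}
y^+=(1-\varsigma)y-hd,\qquad d^+=(1-a\gamma-\varsigma)d-hy-w,\qquad w^+=w+B\gamma d .
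\end{align*}
The vector $(y,d,w)=(1,0,0)$ is cyclic. In the variable $t=z-1$, the characteristic polynomial is
\begin{align*}
(t+\varsigma)\big(t^2+(a\gamma+\varsigma)t+B\gamma\big)-h^2t .
\end{align*}
When $\varsigma=0$, it is negative at some $t>0$. The same holds for small $\varsigma$, so there is a root $z>1$. This is a divergent example, and \eqref{eq:nec1} follows.

(ii) \emph{Directed rings.} We claim that, for all real $h$ with $|h|\le\ell$ and all complex $\mu$ with $|\mu-1|\le\sigma$,
\begin{align*}
\chi(z)=(z-1)(z-1+h)+\mu\big(a(z-1)+B\big)
\end{align*}
has no root with $|z|>1$. Suppose it has one. Roots depend continuously on the coefficients, so we may assume that $h>-\ell$ and
\begin{align}\label{eq:mu}
\mu=1-\sigma'e^{2\pi\ii j/N},\qquad0\le\sigma'\le\sigma,\quad0<j<N .
\end{align}
Take $n=2N$. Let $\Pi$ be the permutation matrix that shifts each half of the agents cyclically, and let $W=\sigma'\Pi+(1-\sigma')H$. This matrix is doubly stochastic, and $\|W-H\|=\sigma'$. Give the first half the cost $hx^2/(2\eta)$ and the second half the cost $L_fx^2/2$. The average is strongly convex.

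Let $y$ have entries $e^{2\pi\ii jl/N}$, $l=1,\dots,N$, on the first half and zeros on the second. Its entries sum to zero, and $(I_n-W)y=\mu y$. On states $(\bx,\bw)$ whose two components are multiples of $y$, the algorithm acts by
\begin{align*}
\begin{pmatrix}1-a\mu-h&-1\\ B\mu&1\end{pmatrix}.
\end{align*}
This matrix has characteristic polynomial $\chi$, and $(1,0)$ is cyclic because $B\mu\ne0$. Hence the real or the imaginary part of $y$ is a divergent initial point. This proves the claim.

(iii) \emph{Real modes.} Put $\lambda_1=\gamma$ and $\lambda_2=2-\gamma$. For $(\mu,h)=(\lambda_1,-\ell)$, the product of the roots is at most one. For $(\mu,h)=(\lambda_2,0)$, we must have $\chi(-1)\ge0$. These two facts read
\begin{align}\label{eq:real}
\ell\le(a-B)\gamma,\qquad(2a-B)\lambda_2\le4 .
\end{align}
In particular, $B<a$ and $B\lambda_2<4$.

(iv) \emph{Complex modes.} Take $h=-\ell$, $z=e^{\ii\theta}\ne1$, and $u=|z-1|^2\in(0,4]$. Let $k(z)=a+B/(z-1)$, which is nonzero because $0<B<a$. The value of $\mu$ that makes $z$ a root of $\chi$ is $\mu(z)=-(z-1-\ell)/k(z)$. It cannot satisfy $|\mu(z)-1|<\sigma$. Otherwise, moving $z$ slightly outward would contradict (ii).

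Hence $\re[(\lambda_1-\mu(z))(\lambda_2-\mu(z))^*]\ge0$. With $t_j=(a-B/2)\lambda_j-\ell$, we have
\begin{align*}
k(z)(\lambda_j-\mu(z))=t_j-\frac u2+\ii\Big(1-\frac{B\lambda_j}{u}\Big)\sin\theta .
\end{align*}
Since $\sin^2\theta=u(1-u/4)$, we obtain, for all $u\in(0,4]$,
\begin{align}\label{eq:disc}
\Big(t_1-\frac u2\Big)\Big(t_2-\frac u2\Big)+\Big(1-\frac u4\Big)\frac{(u-B\lambda_1)(u-B\lambda_2)}{u}\ge0 .
\end{align}

First choose $u=B\lambda_2$. If $\gamma<1$, then $t_2-u/2=(a-B)\lambda_2-\ell>0$ by \eqref{eq:real}. So \eqref{eq:disc} gives $t_1\ge B\lambda_2/2$, that is,
\begin{align}\label{eq:lB}
\ell+B\le a\gamma .
\end{align}
For $\gamma=1$, inequality \eqref{eq:lB} is already in \eqref{eq:real}. This proves $L_f\le\alpha\gamma-\eta\beta^2$. Substituting $B\le a\gamma$ into the second inequality of \eqref{eq:real} gives \eqref{eq:nec3}.

It remains to show that $\ell+(1-2\sqrt\gamma)B/a\le a\gamma$. For $\gamma\ge1/4$ this follows from \eqref{eq:lB}. For $\gamma<1/4$, inequalities \eqref{eq:lB} and \eqref{eq:nec3} give $B<1/3$. Choose $u=B\sqrt{\lambda_1\lambda_2}$, which is at most $B\lambda_2$ and at most $B\sqrt{2\gamma}$. Then $0\le t_1-u/2\le a\gamma-\ell$ and $0\le t_2-u/2\le2a$. So \eqref{eq:disc} gives
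\begin{align*}
a(a\gamma-\ell)\ge\Big(1-\frac u4\Big)(B-u)\ge B\Big(1-\frac{13}{12}\sqrt{2\gamma}\Big)\ge B(1-2\sqrt\gamma).
\end{align*}
This completes the proof of \eqref{eq:nec2}.

\subsection{Proof of Theorem~\ref{thm:gt}}\label{app:gt}
Let $h=16a\gamma^{3/2}\le\eta L_f$, and give every agent the cost $hx^2/(2\eta)$. On an eigenvector of $I_n-W$ with eigenvalue $\mu\ne0$, the recursion \eqref{eq:gt} for $(x,\eta y)$ has characteristic polynomial
\begin{align*}
(t+a\mu)^2+ht,\qquad t=z-1 .
\end{align*}
The initial vector $(1,h)$ is cyclic. Indeed, it could only be an eigenvector for $t=-a\mu-h$, where the polynomial equals $-ha\mu\ne0$. The matrices $W$ of Appendix~\ref{app:low}(ii) realize all values \eqref{eq:mu}. By continuity, it therefore suffices to find a root $|z|>1$ for some $\mu$ with $|\mu-1|<1-\gamma$.

Choose $z=e^{\ii\theta}$ with $\theta\in(0,\pi)$ and $|t|=a\sqrt\gamma$. Put $\psi=(\pi-\theta)/4\in(0,\pi/4)$, so that $-t=|t|e^{-2\ii\psi}$. Then $s=4a\gamma e^{-\ii\psi}$ satisfies $s^2=-ht$. Hence $z$ is a root for $\mu=(s-t)/a$. We have
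\begin{align*}
|a+t|^2=a^2+(1-a)|t|^2\le a^2(1+\gamma),\qquad
\re[(a+t)^*s]=4a\gamma(a-|t|)\cos\psi .
\end{align*}
Therefore, for $\gamma\le1/16$,
\begin{align*}
|1-\mu|^2=\frac{|a+t-s|^2}{a^2}\le1+\gamma-4\sqrt2\,\gamma(1-\sqrt\gamma)+16\gamma^2<1-2\gamma<(1-\gamma)^2 .
\end{align*}
Move $z$ slightly outside the unit circle, and let $s=\sqrt{-ht}$ vary continuously. Then $\mu$ remains in the open disc, which gives the required root.

\end{document}
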